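# Estimated Weights in Clustered SMARTs: Sharp Limits on the Number of Covariates and Stages under Balanced Randomization

Claude

*Autonomous unpublished manuscript*

Adaptive interventions embedded in a clustered, sequential, multiple assignment, randomized trial (SMART) are commonly compared by weighted estimating equations. The randomization probabilities are known, but estimating them from covariates can improve precision. Durham et al. (2026) derived the resulting normal limit for a fixed weight model and a fixed number of stages. We determine how large both may be when $N$ independent clusters are randomized 1:1 and a separate logistic regression is fitted at each stage.

Suppose that the regression at stage $k$ has $q_k$ parameters and population leverages of order $q_k$. Suppose also that the linear marginal mean model is correct, and that the mean and working variance models have fixed dimension. Under moment, smoothness and nondegeneracy conditions, the same estimator has the same normal approximation whenever
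$$\sum_k q_k=o(N)\qquad\text{and}\qquad \sum_k q_k^2=o(N^{3/2}).$$
Neither $o$ can be replaced by $O$. A trial with a fixed number of stages can therefore use $o(N^{3/4})$ covariates without bias correction. The best earlier guarantees we know for logistic weights, which concern one stage and general propensities, end at $N^{1/2}$, or at $N^{2/3}$ after correction. We also give a simulation-based rescaling of the weights under which the second condition can be replaced by $\max_k q_k=o(N/\log N)$.

## 1 Introduction

An adaptive intervention specifies which treatment to offer at each of several decision points, given what has been observed so far. In health policy the recipient is often an organization, such as a school or clinic, and outcomes are measured repeatedly on its members. A clustered SMART compares such interventions by randomizing whole organizations more than once.

The usual analysis weights each cluster by the inverse probability of its assignments (Orellana et al., 2010; Lu et al., 2016; NeCamp et al., 2017). Replacing known probabilities by maximum likelihood estimates can lower the asymptotic variance (Robins et al., 1994), and this device is used for covariate adjustment in trials (Williamson et al., 2014; Lycurgus et al., 2023). Durham et al. (2026, Theorem 1) establish the corresponding limit for clustered SMARTs with repeated measures:
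$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{\mathcal L}\mathcal N(0,J^{-1}QJ^{-1}).$$
Here $Q$ is the variance of the estimating function after its projection on the scores of the weight model is removed. Lok et al. (2026) prove a related result for cluster-level marginal structural models. Both papers hold the weight model and the number of stages fixed. In their formulas an additional covariate never hurts, so the formulas cannot say how many covariates are too many.

Growing weight models have been studied for a single treatment. Hirano et al. (2003) allow a slowly growing series under smoothness conditions. Cattaneo et al. (2019) show that two-step estimators can be biased once the first step has of order $N^{1/2}$ covariates. The closest work is Su et al. (2023), which treats general logistic propensities with $q$ covariates. Up to logarithmic factors, they show that the uncorrected estimator requires $N\gg q^2$, and they construct a debiased estimator for $N\gg q^{3/2}$. A separate literature obtains wide ranges in single-stage experiments by debiasing or cross-fitting outcome regressions (Lei and Ding, 2021; Chiang et al., 2023), including $q$ proportional to $N$ (Lu et al., 2023). Those results concern different estimators.

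Our main contribution is the sharp growth condition for the unmodified weighted estimator under 1:1 randomization, with both the number of covariates and the number of stages allowed to grow. Balance cancels the bias of order $q/N$. We compute the next term, which has order $(q/N)^2$, and show that it produces a threshold at $q\asymp N^{3/4}$. The central tool is a finite-sample linearization of weighted averages that needs only a second moment of the function being averaged (Proposition 1).

The proof treats the fitted logistic predictor as a function of the assignments and bounds its discrete derivatives. Derivative bounds for fixed-design M-estimators were used by Lei et al. (2018), and leave-one-out arguments for logistic regression with Gaussian covariates by Sur et al. (2019). Our single-stage argument needs only a bound on the diagonal of the hat matrix.

## 2 Motivating Example: ASIC

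The Adaptive School-Based Implementation of CBT (ASIC) study, analyzed by Durham et al., randomized 94 schools between two implementation strategies. Schools that responded slowly were randomized again, and both randomizations were 1:1.

A natural second-stage weight model would contain an intercept, the first assignment, six baseline covariates and eight weekly outcome summaries. That is 16 parameters, whereas $94^{1/2}\approx10$ and $94^{3/4}\approx30$. Rates alone give no guarantee at this sample size, but the comparison shows that ordinary modeling choices lead beyond the square-root range.

## 3 Clustered SMARTs with Repeated Measures

### 3.1 Randomization Structure

The cluster records $O_1,\dots,O_N$ are independent copies of $O$, whose law may depend on $N$. There are $K$ stages at which assignment probabilities will be estimated. Let $\mathcal H_k$ be the $\sigma$-field of everything recorded on a cluster before stage $k$, including earlier assignments, and let $\mathcal H_{K+1}=\sigma(O)$.

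At stage $k$ a fair coin $A_k\in\{-1,1\}$ is tossed independently of $\mathcal H_k$. It selects the treatment if the history makes the cluster eligible for randomization, and is ignored otherwise. The trial may contain further randomizations with arbitrary known probabilities. We regard these as part of the history.

### 3.2 Notation

Let $\mathcal D$ be the finite set of embedded adaptive interventions. Write $I(d)$ for the indicator that a cluster's assignments agree with $d$, and $W$ for the inverse of the product of their design probabilities. The vector $Y$ stacks outcomes over individuals and occasions, and $Y^{(d)}$ is its potential value under $d$. The cluster size and the baseline covariates of the mean model are collected in $X$. Consistency, positivity and sequential randomization give
$$\mathbb E[I(d)W\varphi(X,Y)\mid X]=\mathbb E[\varphi(X,Y^{(d)})\mid X]\tag{1}$$
for integrable $\varphi$ (Murphy et al., 2001).

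We write $\mathbb P_N$ for the average over clusters and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|f\|_{L^2}^2=\mathbb Ef(O)^2$.

## 4 Modeling

### 4.1 Marginal Mean and Working Variance

The marginal mean model is $\mathbb E[Y^{(d)}\mid X]=D_d\theta_0$, where $D_d=D(d,X)$ is known. Given working covariance matrices $V_d(\alpha)=V_d(X;\alpha)$, define
$$U(\theta,\alpha)=\frac1{|\mathcal D|}\sum_{d\in\mathcal D}I(d)W\,D_d^\top V_d(\alpha)^{-1}(Y-D_d\theta),\qquad M(\alpha)=-\frac{\partial U(\theta,\alpha)}{\partial\theta^\top}.$$
Let $\alpha_+$ be the limit of the working variance estimator $\hat\alpha$. Put $U=U(\theta_0,\alpha_+)$ and $J=\mathbb EM(\alpha_+)$. The working covariance need not be correct.

Dividing by $|\mathcal D|$ does not change the estimator, but it gives the right scale when $K$ is large. Suppose that all randomizations are 1:1. Suppose also that the possible response histories, and those that trigger a randomization, are the same under all treatments, as in ASIC. Then a fraction $1/W$ of the interventions agrees with any observed path, so $|\mathcal D|^{-1}\sum_dI(d)W=1$. By Jensen's inequality and (1), for $s\ge1$,
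$$\mathbb E\|U\|^s\le\frac1{|\mathcal D|}\sum_d\mathbb E\big\|D_d^\top V_d(\alpha_+)^{-1}(Y^{(d)}-D_d\theta_0)\big\|^s.$$
For these designs, moment conditions on $U$ do not restrict $K$, even though $W$ can equal $2^K$.

### 4.2 Weight Modeling

At stage $k$ the analyst chooses an $\mathcal H_k$-measurable feature vector $x_k\in\mathbb R^{q_k}$, set to zero for ineligible clusters. It may contain earlier outcomes and assignments. We assume that $q_k\ge1$ and that $\Sigma_k=\mathbb Ex_kx_k^\top$ is finite and invertible. The logistic model, with its coefficients halved for convenience, is
$$\Pr(A_k=a\mid\mathcal H_k)=\tfrac12\{1+a\tanh(x_k^\top\pi_k)\}.$$
Its true parameter is zero. If $\hat\pi_k$ is the maximum likelihood estimator, the estimated weight of cluster $i$ is $W_i\Gamma_i$, where
$$\Gamma_i=\prod_{k=1}^Kr_{ik},\qquad r_{ik}=\tfrac12\{1+\exp(-2A_{ik}x_{ik}^\top\hat\pi_k)\}.\tag{2}$$

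The scores $S_k=A_kx_k$ are orthogonal across stages. Projection on their span is therefore
$$\Pi f=\sum_k\Pi_kf,\qquad \Pi_kf=\mathbb E[fS_k^\top]\Sigma_k^{-1}S_k.$$
The matrix in the theorem of Durham et al. is $Q=\operatorname{Var}(U-\Pi U)$.

We measure the size of the $k$th model by a bound $L_k\ge q_k$ on the population leverage $\ell_k=x_k^\top\Sigma_k^{-1}x_k$, whose mean is $q_k$. The bound may fail with small probability. We require only
$$\epsilon_N:=\sum_{k=1}^K\frac N{L_k}\,\mathbb E[\ell_k\mathbf 1\{\ell_k>L_k\}]\longrightarrow0.\tag{3}$$
For uniformly bounded features with the eigenvalues of $\Sigma_k$ bounded below, one may take $L_k$ to be a constant multiple of $q_k$. If the vectors $\Sigma_k^{-1/2}x_k$ are uniformly sub-Gaussian and $K\le N$, a constant multiple of $q_k+\log N$ suffices. Our growth conditions involve
$$\Lambda_1=\frac1N\sum_kL_k,\qquad \Lambda_2=\frac1{N^{3/2}}\sum_kL_k^2,\qquad L_{\max}=\max_kL_k.$$

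## 5 Estimation

### 5.1 Estimation Algorithm

The estimator of Durham et al. computes the weights (2) and solves
$$\mathbb P_N\{\Gamma\,U(\hat\theta,\hat\alpha)\}=0.\tag{4}$$

We also study *rescaled weights*. Their definition uses two fixed functions, which play a part in the analysis of (2) as well:

* $\psi$ is the odd function with $\psi'(t)=1-\tanh^2(\min\{|t|,1/2\})$. It equals $\tanh$ on $[-1/2,1/2]$.
* $\rho$ is any smooth positive function that equals $(1+e^{-2t})/2$ on $[-1/2,1/2]$ and equals $1$ outside $[-1,1]$.

At stage $k$, let $H$ be the orthogonal projection on the column space of the $N\times q_k$ feature matrix. For $a\in\{-1,1\}^N$, let $v(a)$ solve
$$v=Hv,\qquad H\psi(v)=Ha,\tag{5}$$
with $\psi$ applied entrywise. Since $\psi'\ge3/4$, this is the first-order condition of a strongly convex problem, and it has exactly one solution. The rescaled factors are computed as follows.

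1. Draw $N$ new independent uniform vectors $a^{(1)},\dots,a^{(N)}$ from $\{-1,1\}^N$, keeping the features fixed.
2. Compute $\hat r_{ik}=N^{-1}\sum_{m=1}^N\rho\big(a_i^{(m)}v_i(a^{(m)})\big)$.
3. Replace $r_{ik}$ in (2) by $\rho\big(A_{ik}v_i(A_{\cdot k})\big)/\hat r_{ik}$, where $A_{\cdot k}$ is the observed vector of coins.

Adjusting a statistic by its mean over simulated assignments is a familiar idea; see, for example, Borusyak and Hull (2023).

### 5.2 Asymptotic Distribution

Under the assumptions in Appendix A1, Theorem 1 shows that the estimator with weights (2) satisfies
$$(J^{-1}QJ^{-1})^{-1/2}\sqrt N(\hat\theta-\theta_0)\xrightarrow{\mathcal L}\mathcal N(0,I)\tag{6}$$
whenever $\Lambda_1\to0$ and $\Lambda_2\to0$. When $L_k$ is of order $q_k$, this covers $o(N^{3/4})$ features with a fixed number of stages, and $o(N)$ stages with a bounded number of features at each.

Theorem 2 gives (6) for the rescaled weights when $\Lambda_1\to0$ and $L_{\max}=o(N/\log N)$.

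### 5.3 Hypothesis Testing

Let $\hat U=U(\hat\theta,\hat\alpha)$, which uses the design weights, and set
$$\hat J=\mathbb P_NM(\hat\alpha),\qquad 
\hat Q=\mathbb P_N\hat U\hat U^\top-\sum_k(\mathbb P_N\hat US_k^\top)(\mathbb P_NS_kS_k^\top)^{-1}(\mathbb P_NS_k\hat U^\top).$$
Both are consistent under the conditions of either theorem. Hence, for fixed $c\ne0$,
$$\frac{\sqrt N\,c^\top(\hat\theta-\theta_0)}{(c^\top\hat J^{-1}\hat Q\hat J^{-1}c)^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1).$$
This gives Wald tests for contrasts of end-of-study means, slopes and areas under the curve.

## 6 Two Trials at the Boundary

The following trials show that neither growth condition can be relaxed to boundedness. Their limits are proved in Theorem 3.

### 6.1 Many Covariates

Take the two-stage design of ASIC, with clusters of fixed size $n$ and occasions $t=0,1,2$. Response has probability $1/2$ and is independent of the other variables. Each cluster has a fair sign $B$ and an independent uniform vector $z\in\{-1,1\}^{q-1}$ at baseline. The outcomes are
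$$Y_{jt}^{(a_1,a_2)}=a_1B\,\mathbf 1\{t=2\}+e_{jt},$$
with independent standard normal errors.

Use the seven-parameter marginal model with one baseline mean, two first-stage means and four final means. It is correct, with $\theta_0=0$. Use the identity working covariance, and estimate only the first-stage probabilities, with
$$x_1=\big(1,\ (1+B/2)^{1/2}z^\top\big)^\top.$$
Let $\hat\tau$ be the estimated end-of-study contrast of $(1,1)$ against $(-1,-1)$, whose true value is zero. If $q/N^{3/4}\to\gamma\in(0,\infty)$, then
$$\sqrt N\,\hat\tau\xrightarrow{\mathcal L}\mathcal N\big(-\tfrac34\gamma^2,\ 6(1+1/n)\big).\tag{7}$$

### 6.2 Many Stages

Randomize every cluster at each of $K$ stages, and fit only an intercept at each. Let the outcome be one standard normal variable independent of the assignments. Fit the mean model $\theta a_1$ with working variance one. Then $\theta_0=0$ and $J=Q=1$. Nevertheless, if $K/N\to\gamma\in(0,\infty)$,
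$$\sqrt N\,\hat\theta\xrightarrow{\mathcal L}\mathcal N(0,e^\gamma).\tag{8}$$

## 7 Discussion

The two growth conditions control different errors. The quantity $\Lambda_1$ bounds the noise that accumulates in a product of estimated factors. The quantity $\Lambda_2$ bounds the bias. By Lemma 2, the leading bias of the factor for cluster $i$ is $\sum_lH_{il}^2(H_{ll}-H_{ii})$. It vanishes when all leverages are equal, so the threshold $N^{3/4}$ is sharp over the class of trials considered but need not bind in each one.

The growing models must be logistic, fitted separately by stage, and attached to 1:1 randomizations. Like Durham et al., we assume a correct mean model and independently randomized clusters. Blocked randomization and growing models for unequal allocation are not covered.

# Technical Appendices

## A1 Statistical Assumptions

The constant $\kappa$ and the dimensions of $\theta$ and $\alpha$ do not depend on $N$. The number of stages, the features, the number of occasions and the law of the cluster size may all depend on $N$.

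1. The trial is as described in Section 3, and (1) holds.
2. The marginal mean model is correct.
3. $\hat\alpha-\alpha_+=o_p(N^{-1/4})$ for a nonrandom $\alpha_+$.
4. On the ball of radius $1/\kappa$ about $\alpha_+$, each $V_d(\alpha)^{-1}$ is twice continuously differentiable. On this ball, the norms of $M$, $\partial_\alpha M$, $\partial_\alpha U(\theta_0,\cdot)$ and $\partial_\alpha^2U(\theta_0,\cdot)$ are bounded by a variable $F$ with $\mathbb EF^2\le\kappa$.
5. $J\succeq I/\kappa$ and $Q\succeq I/\kappa$. The variables $\|U\|^2+\|\Pi U\|^2+\sum_k\|\Pi_kU\|^2$ are uniformly integrable over $N$.
6. The leverage condition (3) holds.

Assumption 3 is weaker than the root-$N$ rate assumed by Durham et al. For a fixed trial with $\mathbb E\|U\|^2<\infty$ and nested feature spaces, each $\Pi_kU$ converges in $L^2$. The uniform integrability in Assumption 5 is then automatic.

## A2 Lemmas and Proofs

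In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\rho$.

### A2.1 Standard Tools

For a function $f$ on $\{-1,1\}^N$, put $\partial_jf(A)=A_j\{f(A)-f(A^j)\}/2$, where $A^j$ is $A$ with its $j$th sign reversed. Write $\nabla f=(\partial_jf)_j$. For uniform $A$,
$$\mathbb E[A_jf]=\mathbb E\,\partial_jf,\qquad \operatorname{Var}f\le\mathbb E\|\nabla f\|^2.\tag{A.1}$$
If $\|\nabla f\|\le s$ everywhere, then
$$\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/(4s^2)}.\tag{A.2}$$
The two inequalities are the Efron–Stein inequality and concentration on the cube (Boucheron et al., 2013, Chapters 3 and 5).

We also use the matrix Chernoff bounds (Tropp, 2012). Let $T$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $L$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb ET$. For $0<\delta<1$,
$$\Pr\{\lambda_{\min}(T)\le(1-\delta)\mu_-\}\le qe^{-\delta^2\mu_-/(2L)},\qquad
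\Pr\{\lambda_{\max}(T)\ge(1+\delta)\mu_+\}\le qe^{-\delta^2\mu_+/(3L)}.\tag{A.3}$$

### A2.2 One Stage

Fix $N\ge2$ and an orthogonal projection $H$ of $\mathbb R^N$ with $h_i:=H_{ii}\le h\le1/4$. Then $\|He_i\|\le\sqrt h$ and $|H_{il}|\le h$, where $e_i$ is the $i$th coordinate vector. Let $A$ be uniform, let $v=v(A)$ solve (5), and put
$$g=HA,\qquad G_{ij}=\partial_jv_i,\qquad \xi=1-\psi',\qquad \Xi=\operatorname{diag}\{\xi(v_1),\dots,\xi(v_N)\}.$$
By uniqueness, $v(-A)=-v(A)$. The function $\xi$ is Lipschitz and satisfies
$$0\le\xi(t)\le\min\{\tfrac14,t^2\},\qquad |\xi(t)-t^2|\le Ct^4,\qquad |\xi'(t)|\le\min\{1,2|t|\}\ \text{ a.e.}$$

**Lemma 1.** *The following statements hold, the first two for every value of $A$.*

*(a) $G=HG=H+H(\Xi G+Z)$, where $|Z_{lj}|\le G_{lj}^2\min\{1,C(|v_l|+h)\}$.*

*(b) $\|G\|\le3$. Every row and column of $G$ has norm at most $3\sqrt h$, and $|G_{lj}|\le3h$. Every matrix whose entries are bounded in absolute value by $G_{lj}^2$ has norm at most $4h$.*

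*(c) $\Pr(|v_i|>t)\le2e^{-t^2/(36h)}$, and*
$$\mathbb E\|\Xi He_i\|^2+\mathbb E\|(G-H)^\top e_i\|^2+\mathbb E(v_i-g_i)^2\le Ch^3.$$

*Proof.* Let $\xi_{lj}$ be the average of $\xi$ over the segment from $v_l(A)$ to $v_l(A^j)$. This segment has length $2|G_{lj}|$. Applying $\partial_j$ to (5) gives $G=HG$ and
$$Ge_j=He_j+H(\xi_{\cdot j}\circ Ge_j).$$
Since $0\le\xi_{lj}\le1/4$, we get $\|Ge_j\|\le\frac43\sqrt h$. It follows that $|G_{lj}|=|(He_l)^\top Ge_j|\le\frac43h$. Part (a) now holds with $Z_{lj}=\{\xi_{lj}-\xi(v_l)\}G_{lj}$, by the bound on $\xi'$.

Because $G=HG$, each row of $G$ has norm at most $\sqrt h\|G\|$. A matrix with entries bounded by $G_{lj}^2$ therefore has absolute row sums at most $h\|G\|^2$ and absolute column sums at most $\frac{16}9h$. Its norm is at most the geometric mean of these two bounds, which is $\frac43h\|G\|$. Applying this to $Z$ in (a) yields
$$\|G\|\le1+\tfrac14\|G\|+\tfrac43h\|G\|\le1+\tfrac7{12}\|G\|.$$
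Thus $\|G\|\le3$, and (b) follows.

The function $v_i$ is odd, so it has mean zero. Its gradient is the $i$th row of $G$. The tail bound follows from (A.2), and it implies $\mathbb E|v_i|^s\le Ch^{s/2}$ for $1\le s\le6$. Consequently, for any fixed vector $y$,
$$\mathbb E\|\Xi y\|^2\le Ch^2\|y\|^2.\tag{A.4}$$
By (a), $(G-H)^\top y=(G^\top\Xi+Z^\top)Hy$. Together with (b) and (A.4), this gives
$$\mathbb E\|(G-H)^\top y\|^2\le Ch^2\|Hy\|^2.\tag{A.5}$$
These two inequalities bound the first two terms in (c). Finally, $v_i-g_i$ is odd and has gradient $(G-H)^\top e_i$, so (A.1) bounds the third. ∎

Consider nonnegative factors $r_1,\dots,r_N$ that are functions of $A$, and possibly of independent auxiliary variables, and that are unchanged when $A$ is replaced by $-A$. Call them *admissible with bias $\nu$* if, for all $i$ and all $y\in\mathbb R^N$,
$$|\mathbb Er_i-1|\le\nu,\tag{P1}$$
$$\operatorname{Var}\Big(\sum_iy_ir_i\Big)\le Ch\|y\|^2,\tag{P2}$$
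$$\mathbb E\Big(\sum_iy_i\{A_i(r_i-1)+g_i\}\Big)^2\le Ch\|y\|^2.\tag{P3}$$
The sum in (P3) is odd in $A$ and so has mean zero.

**Lemma 2.** *The factors $r_i=\rho(A_iv_i)$ are admissible with bias $Ch^2$. More precisely, with $\eta=\min\{1,\sqrt{h\log N}\}$,*
$$\mathbb Er_i-1=\sum_lH_{il}^2h_l-h_i^2+O(h^2\eta).\tag{A.6}$$

*Proof.* **The variance bounds.** Let $\phi(a,t)$ be either $\rho(at)-1$ or $a\{\rho(at)-1\}$, for $a=\pm1$. In both cases $\phi(a,0)=0$, and the first two derivatives in $t$ are bounded. Writing $\phi'$ for the first derivative, we have
$$\partial_j\{\phi(A_i,v_i)\}=\phi'(A_i,v_i)G_{ij}+O(G_{ij}^2)+\mathbf 1\{i=j\}\,O(|v_i|+h).$$
For $j\ne i$ this is Taylor's formula. For $j=i$ it follows from $|\phi(a,t)|\le C|t|$ and $|G_{ii}|\le3h$. By Lemma 1(b) and (c),
$$\nabla\sum_iy_i\phi(A_i,v_i)=G^\top\big(y_i\phi'(A_i,v_i)\big)_i+e,\qquad \mathbb E\|e\|^2\le Ch\|y\|^2.$$

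In the first case, $\phi'(A_i,v_i)=-A_i+O(|v_i|)$. Since $G^\top=G^\top H$, the gradient has norm at most
$$3\|H(y\circ A)\|+C\|y\circ v\|+\|e\|.$$
Here $\mathbb E\|H(y\circ A)\|^2=\sum_ih_iy_i^2$ and $\mathbb E\|y\circ v\|^2\le Ch\|y\|^2$. Thus (A.1) proves (P2).

In the second case, $\phi'(A_i,v_i)=-1+O(|v_i|)$. The gradient of the sum in (P3) has norm at most $\|(G-H)^\top y\|+C\|y\circ v\|+\|e\|$. Thus (A.5) and (A.1) prove (P3).

**The mean.** Taylor's formula for $\rho$ gives
$$\mathbb Er_i-1=\mathbb E(v_i^2-A_iv_i)-\tfrac23\mathbb EA_iv_i^3+\tfrac13\mathbb Ev_i^4+O(h^{5/2}).\tag{A.7}$$
Put $w_i=v_i-g_i$. We have $\mathbb Eg_i^2=\mathbb EA_ig_i=h_i$, $\mathbb Eg_i^4=3h_i^2-2\sum_lH_{il}^4$ and $\mathbb Eg_i^6\le Ch^3$. Lemma 1(c) and the Cauchy–Schwarz inequality give
$$\mathbb Ev_i^2=h_i+O(h^2),\qquad \mathbb Ev_i^4=3h_i^2+O(h^3).\tag{A.8}$$
Next, $\partial_i(v_i^3)=G_{ii}\{3v_i^2+O(h|v_i|+h^2)\}$ and $\mathbb E(G_{ii}-h_i)^2\le Ch^3$. By (A.1),
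$$\mathbb EA_iv_i^3=3h_i^2+O(h^{5/2}).\tag{A.9}$$
In the remaining term of (A.7), the contributions of order $h$ cancel. Using (A.1) again,
$$\begin{aligned}\mathbb E(v_i^2-A_iv_i)&=2\mathbb Eg_iw_i-\mathbb EA_iw_i+\mathbb Ew_i^2\\&=2\,\mathbb E\,e_i^\top(G-H)He_i-\mathbb E\,e_i^\top(G-H)e_i+O(h^3).\end{aligned}\tag{A.10}$$

Let $u=\min\{1,\max_l|v_l|+h\}$. The tail bound in Lemma 1 gives $\mathbb Eu^2\le C\eta^2$. Parts (a) and (b) of that lemma, and the bound on $\xi$, give
$$\|\Xi\|\le u,\qquad \|Z\|\le Cuh,\qquad \sum_l|Z_{li}|\le Cuh.$$
Let $y$ be either $e_i$ or $He_i$. In both cases $Hy=He_i$, so Lemma 1(a) gives
$$e_i^\top(G-H)y=(He_i)^\top\Xi He_i+(\Xi He_i)^\top(G-H)y+(He_i)^\top Zy.$$
We treat the three terms in turn.

* By (A.8), the first term has mean $\sum_lH_{il}^2h_l+O(h^3)$.
* In both cases $\|Gy\|\le3\sqrt h$, so $\|(G-H)y\|\le\|\Xi\|\|Gy\|+\|Z\|\le Cu\sqrt h$. By Lemma 1(c), the second term has mean $O(h^2\eta)$.
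* The third term is at most $Cuh^2$ in absolute value. For $y=He_i$ use the bound on $\|Z\|$. For $y=e_i$ use $|H_{li}|\le h$ and the bound on $\sum_l|Z_{li}|$.

Hence (A.10) equals $\sum_lH_{il}^2h_l+O(h^2\eta)$. Substituting this, (A.8) and (A.9) into (A.7) proves (A.6). Since $\sum_lH_{il}^2=h_i$, (P1) follows. ∎

**Lemma 3.** *Let $r_i=\rho(A_iv_i)$, and let $(\hat r_i)_i$ be the average of $N$ independent copies of $(r_i)_i$, independent of $A$. The factors $r_i/\hat r_i$ are admissible with bias $Ch/N$.*

*Proof.* Put $\bar r_i=\mathbb Er_i$. Both $\bar r_i$ and $\hat r_i$ are bounded away from zero and infinity, and $\operatorname{Var}\hat r_i\le Ch/N$ by Lemma 2. Property (P1) follows from
$$\mathbb E(r_i/\hat r_i)-1=\mathbb E\frac{(\hat r_i-\bar r_i)^2}{\bar r_i\hat r_i}.$$

For (P2), condition on $\hat r$. The conditional variance is at most $Ch\|y\|^2$ by Lemma 2. The variance of the conditional mean is at most $\|y\|^2\sum_i\mathbb E(\bar r_i/\hat r_i-1)^2\le Ch\|y\|^2$.

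For (P3), write
$$A_i(r_i/\hat r_i-1)+g_i=\{A_i(r_i-1)+g_i\}/\hat r_i+(1/\hat r_i-1)(A_i-g_i).$$
Lemma 2, applied conditionally, handles the first part. Since $A-g=(I-H)A$, the second part contributes a second moment of at most $\sum_iy_i^2\,\mathbb E(1/\hat r_i-1)^2\le Ch\|y\|^2$. ∎

### A2.3 Many Stages

An invertible linear change of the features affects neither the weights nor $\Pi$, so we take $\Sigma_k=I$. Let $\Phi_k$ be the matrix with rows $x_{ik}^\top$, and define
$$\mathcal E_k=\Big\{\max_i\ell_{ik}\le L_k,\ \ \Phi_k^\top\Phi_k\succeq\tfrac N2I\Big\}.$$
On $\mathcal E_k$ let $H_k$ be the projection on the columns of $\Phi_k$, and off $\mathcal E_k$ put $H_k=0$. The diagonal entries of $H_k$ are then always at most $\bar h_k:=2L_k/N$.

**Lemma 4.** *Suppose that $\Lambda_1\le1/8$ and $\epsilon_N\le1$. Then*
$$\sum_k\Pr(\mathcal E_k^c)\le\epsilon_N+N^2e^{-N/(24L_{\max})}.$$
*If $\zeta(O)$ is square integrable and $\mathbb Ex_k\zeta=0$, the vector $\boldsymbol\zeta=(\zeta(O_i))_i$ satisfies $\mathbb E\|H_k\boldsymbol\zeta\|^2\le4L_k\mathbb E\zeta^2$.*

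*Proof.* By Markov's inequality, $\sum_kN\Pr(\ell_k>L_k)\le\epsilon_N$. Put $\tilde x=x_k\mathbf 1\{\ell_k\le L_k\}$. Since $\mathbb E[\ell_k\mathbf 1\{\ell_k>L_k\}]\le L_k/N\le1/8$, we have $\mathbb E\tilde x\tilde x^\top\succeq\frac34I$. The first claim follows from (A.3) with $\delta=1/3$, because $K\le N$ and $q_k\le N$.

The orthogonality of $\zeta$ and $x_k$ gives
$$\|\mathbb E\tilde x\zeta\|^2=\|\mathbb E[x_k\zeta\mathbf 1\{\ell_k>L_k\}]\|^2\le(L_k/N)\,\mathbb E\zeta^2.$$
Therefore
$$\mathbb E\|H_k\boldsymbol\zeta\|^2\le\frac2N\,\mathbb E\Big\|\sum_i\tilde x_i\zeta_i\Big\|^2\le2L_k\mathbb E\zeta^2+2N\|\mathbb E\tilde x\zeta\|^2\le4L_k\mathbb E\zeta^2.\qquad∎$$

**Proposition 1.** *Consider a trial as in Section 3.1, with $\Lambda_1\le1/8$ and $\epsilon_N\le1$. There is an event $\mathcal G$, on which all the maximum likelihood estimators exist, with*
$$\Pr(\mathcal G^c)\le\epsilon_N+3N^2e^{-N/(288L_{\max})}.$$
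*For every square-integrable real function $f(O)$, the weights (2) satisfy*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\sqrt N\,\big|\mathbb P_N(\Gamma f)-\mathbb P_N(f-\Pi f)\big|\Big]\le C\|f\|_{L^2}\big(\Lambda_1^{1/2}+\Lambda_2\big).$$
*For the rescaled weights, the same bound holds without $\Lambda_2$.*

*Proof.* **Step 1: the event.** At stage $k$, let $v_{\cdot k}$ solve (5) with $H=H_k$ and $a=A_{\cdot k}$. Let $\mathcal G$ be the event that every $\mathcal E_k$ holds and that $\max_{i,k}|v_{ik}|\le1/2$. Lemmas 1(c) and 4 give the probability bound.

On $\mathcal G$, (5) is the logistic score equation. So $v_{\cdot k}=\Phi_k\hat\pi_k$, and $\rho(A_{ik}v_{ik})$ is the factor in (2). For the rest of the proof, $r_{ik}$ denotes the factor of Lemma 2 or Lemma 3 built from $H_k$. These factors are defined everywhere and agree with the actual ones on $\mathcal G$.

Let $\mathcal F_k$ be generated by the histories of all clusters before stage $k$ and by the simulated coins of earlier stages. Given $\mathcal F_k$, the vector $A_{\cdot k}$ is uniform. The factors are therefore conditionally admissible with $h=\bar h_k$. Their bias is $\nu_k=C\bar h_k^2$ for (2) and $\nu_k=C\bar h_k/N$ for the rescaled weights.

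**Step 2: the partial products.** Put $\Gamma_{ik}=\prod_{l\le k}r_{il}$ and $\Gamma_{i0}=1$. Condition on $\mathcal F_k$ and on the whole record $O_i$. This fixes $A_{ik}$, while the other coins of stage $k$ remain independent and fair. Reversing all the coins leaves $r_{ik}$ unchanged, so its conditional law is the same for both values of $A_{ik}$. It therefore equals the law of $r_{ik}$ given $\mathcal F_k$ alone.

By (P1) and (P2), this law has mean at least $1-\nu_k$ and second moment at most $1+C\bar h_k$. The product $\Gamma_{i,k-1}$ is nonnegative and $\mathcal F_k$-measurable. Induction gives $\mathbb E[\Gamma_{ik}\mid O_i]\ge1-\sum_l\nu_l$ and $\mathbb E[\Gamma_{ik}^2\mid O_i]\le e^{C\Lambda_1}$. Hence
$$\mathbb E[(\Gamma_{ik}-1)^2\mid O_i]\le C\Lambda_1.\tag{A.11}$$

**Step 3: a decomposition.** For one cluster, define
$$m_k=\mathbb E[f\mid\mathcal H_k],\qquad \beta_k=\mathbb E[A_kf\mid\mathcal H_k],\qquad \delta_k=m_{k+1}-m_k-A_k\beta_k.$$
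Then $m_{K+1}=f$ and $\mathbb E[\delta_k\mid\mathcal H_k,A_k]=0$. Orthogonality of martingale increments gives
$$\sum_k\mathbb E(\beta_k^2+\delta_k^2)\le\|f\|_{L^2}^2.\tag{A.12}$$
Put $b_k=\mathbb Ex_k\beta_k$ and $\zeta_k=\beta_k-x_k^\top b_k$. Then $\Pi_kf=A_kx_k^\top b_k$, $\mathbb Ex_k\zeta_k=0$ and $\mathbb E\zeta_k^2\le\|f\|_{L^2}^2$.

Telescope $(\Gamma_{ik}-1)m_{i,k+1}$ over $k$, and use $H_k\Phi_k=\Phi_k$ on $\mathcal G$. On that event we obtain
$$\sum_i\{\Gamma_if_i-f_i+(\Pi f)_i\}=\sum_k(T_{1k}+T_{2k}+T_{3k}+T_{4k}+T_{5k}),$$
where
$$\begin{aligned}
T_{1k}&=\sum_i(\Gamma_{ik}-1)\delta_{ik},\\
T_{2k}&=\sum_i\Gamma_{i,k-1}m_{ik}(r_{ik}-1),\\
T_{3k}&=\sum_i\Gamma_{i,k-1}\beta_{ik}\{A_{ik}(r_{ik}-1)+(H_kA_{\cdot k})_i\},\\
T_{4k}&=A_{\cdot k}^\top(I-H_k)\{(\Gamma_{\cdot,k-1}-1)\circ\beta_{\cdot k}\},\\
T_{5k}&=-A_{\cdot k}^\top H_k\zeta_{\cdot k}.
\end{aligned}$$

**Step 4: bounding the terms.** Put $T'_{2k}=T_{2k}-\mathbb E[T_{2k}\mid\mathcal F_k]$. Each of $T_{1k},T'_{2k},T_{3k},T_{4k},T_{5k}$ is $\mathcal F_{k+1}$-measurable and has mean zero given $\mathcal F_k$. For $T_{1k}$, note that the $\delta_{ik}$ are independent and centered given $\mathcal F_k$ and all the coins of stage $k$. This observation and (A.11) give
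$$\mathbb ET_{1k}^2\le CN\Lambda_1\mathbb E\delta_k^2,\qquad \mathbb ET_{4k}^2\le CN\Lambda_1\mathbb E\beta_k^2.$$
Properties (P2) and (P3), with (A.11) and Lemma 4, give
$$\mathbb E(T'_{2k})^2+\mathbb ET_{3k}^2+\mathbb ET_{5k}^2\le CL_k\|f\|_{L^2}^2.$$
Define the remaining drift by
$$\Delta(f)=\frac1N\sum_k\sum_i\Gamma_{i,k-1}m_{ik}\{\mathbb E[r_{ik}\mid\mathcal F_k]-1\}.$$
Summing the variances over $k$ and using (A.12), we find
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,N\big\{\mathbb P_N(\Gamma f)-\mathbb P_N(f-\Pi f)-\Delta(f)\big\}^2\Big]\le C\Lambda_1\|f\|_{L^2}^2.\tag{A.13}$$
Finally, (P1) and (A.11) give $\sqrt N\,\mathbb E|\Delta(f)|\le C\|f\|_{L^2}\sqrt N\sum_k\nu_k$. The factor $\sqrt N\sum_k\nu_k$ is at most $C\Lambda_2$ for the weights (2), and at most $C\Lambda_1/\sqrt N$ for the rescaled weights. ∎

## A3 Core Results

**Theorem 1.** *Suppose that Assumptions 1–6 hold and that*
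$$\sum_kL_k=o(N),\qquad \sum_kL_k^2=o(N^{3/2}).$$
*Then the estimator (4) with the weights (2) exists with probability tending to one, and*
$$\sqrt N(\hat\theta-\theta_0)=J^{-1}\sqrt N\,\mathbb P_N(U-\Pi U)+o_p(1).$$
*The limit (6) holds, and $\hat J-J$ and $\hat Q-Q$ tend to zero in probability.*

*Proof.* Since $L_{\max}=o(N^{3/4})$, we have $\Pr(\mathcal G)\to1$. For any sequence of functions $f$ bounded in $L^2$, Proposition 1 gives
$$\mathbb P_N(\Gamma f)=\mathbb P_N(f-\Pi f)+o_p(N^{-1/2})=\mathbb Ef+O_p(N^{-1/2}).\tag{A.14}$$
In particular, $\mathbb P_N(\Gamma F)=O_p(1)$. The weights are positive, so Assumptions 3 and 4 give $\mathbb P_N\{\Gamma M(\hat\alpha)\}=J+o_p(1)$.

Let $\dot U=\partial_\alpha U(\theta_0,\alpha_+)$. By (1) and Assumption 2, $\mathbb EU=0$ and $\mathbb E\dot U=0$. Taylor's formula and (A.14) now give
$$\begin{aligned}\mathbb P_N\{\Gamma U(\theta_0,\hat\alpha)\}&=\mathbb P_N(\Gamma U)+\mathbb P_N(\Gamma\dot U)(\hat\alpha-\alpha_+)+O_p(\|\hat\alpha-\alpha_+\|^2)\\&=\mathbb P_N(U-\Pi U)+o_p(N^{-1/2}).\end{aligned}\tag{A.15}$$
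Equation (4) is linear in $\theta$, so existence and the stated expansion follow. Assumption 5 supplies the Lindeberg condition, which proves (6).

Consistency of $\hat J$ follows from Assumptions 3 and 4 and Chebyshev's inequality. For $\hat Q$, define a seminorm on $\mathbb R^N$ by
$$\|y\|_*^2=\frac1N\sum_k\|H_k(A_{\cdot k}\circ y)\|^2,$$
and identify a function with its vector of sample values. On $\mathcal G$, for fixed $c$,
$$c^\top\hat Qc=\mathbb P_N(c^\top\hat U)^2-\|c^\top\hat U\|_*^2.$$
For $f$ bounded in $L^2$, apply Lemma 4 to $\zeta=A_kf-x_k^\top b_k$, with $b_k=\mathbb E[A_kx_kf]$. The triangle inequality gives
$$\|f\|_*=\Big\{\mathbb P_N\sum_k(\Pi_kf)^2\Big\}^{1/2}+O_p(\Lambda_1^{1/2})=O_p(1).\tag{A.16}$$
The weak law for uniformly integrable arrays then shows that $\mathbb P_N(c^\top U)^2-\|c^\top U\|_*^2=c^\top Qc+o_p(1)$.

It remains to replace $U$ by $\hat U$. We have
$$\hat U_i-U_i=\dot U_i(\hat\alpha-\alpha_+)-M_i(\alpha_+)(\hat\theta-\theta_0)+\varepsilon_i,\qquad \mathbb P_N\|\varepsilon\|^2=o_p(N^{-1}).$$
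Thus $\mathbb P_N\|\hat U-U\|^2=o_p(1)$. Applying (A.16) to the entries of $\dot U$ and $M(\alpha_+)$ shows that the first two terms are $o_p(1)$ in the seminorm. So is the last, because $\|y\|_*^2\le K\,\mathbb P_Ny^2$ and $K\le N$. Hence $c^\top(\hat Q-Q)c=o_p(1)$ for every $c$. ∎

*Remark.* Suppose that the probabilities of further randomizations, balanced or not, are estimated with a parameter $\pi'$ of fixed dimension. If the rate and derivative bounds of Assumptions 3 and 4 hold for $(\alpha,\pi')$, the same argument adds $\mathbb E[\partial_{\pi'}U](\hat\pi'-\pi'_0)$ to (A.15). This is the term evaluated in Lemma 2 of Durham et al., so their weight models can be used alongside the growing ones.

**Corollary 1.** *Fix the trial, the mean model and the working variance model, with $\mathbb E\|U\|^2<\infty$. Suppose that $J$ and*
$$Q_\infty=\operatorname{Var}\Big(U-\sum_kA_k\mathbb E[A_kU\mid\mathcal H_k]\Big)$$
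*are positive definite. At each stage, let the feature spaces increase with $N$ to a dense subspace of the square-integrable functions of the history that vanish for ineligible clusters. If Assumptions 1–4 and 6 hold and $L_{\max}=o(N^{3/4})$, then*
$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{\mathcal L}\mathcal N(0,J^{-1}Q_\infty J^{-1}).$$

*Proof.* The function $\mathbb E[A_kU\mid\mathcal H_k]$ vanishes for ineligible clusters, whose coins are ignored. Hence $\Pi_kU\to A_k\mathbb E[A_kU\mid\mathcal H_k]$ in $L^2$. This gives Assumption 5 and $Q\to Q_\infty$, so Theorem 1 applies. ∎

The matrix $Q_\infty$ is the variance of the optimal augmentation of $U$ in the sense of Robins et al. (1994). The corollary attains it with no smoothness condition on the conditional means.

**Theorem 2.** *Suppose that Assumptions 1–6 hold, that $\sum_kL_k=o(N)$, and that $L_{\max}=o(N/\log N)$. Then all the conclusions of Theorem 1 hold for the rescaled weights.*

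*Proof.* Proposition 1 gives $\Pr(\mathcal G)\to1$ and (A.14). The proof of Theorem 1 used the condition on $\Lambda_2$ for nothing else. ∎

**Theorem 3.** *Both trials in Section 6 satisfy Assumptions 1–6. With the weights (2), the following hold.*

*(a) In Section 6.1 take $L_1=3q/2$. If $q\to\infty$ and $q=o(N/\log N)$, then*
$$\sqrt N\,\hat\tau=Z_N-\Big\{\frac34+o_p(1)\Big\}\frac{q^2}{N^{3/2}},\qquad Z_N\xrightarrow{\mathcal L}\mathcal N\big(0,6(1+1/n)\big).$$
*In particular, if $q/N^{3/4}\to\gamma\in(0,\infty)$, then $\Lambda_1\to0$, $\Lambda_2$ is bounded, and (7) holds.*

*(b) In Section 6.2 take $L_k=1$. If $K/N\to\gamma\in(0,\infty)$, then $\Lambda_1$ is bounded, $\Lambda_2\to0$, and (8) holds.*

*Thus (6) can fail if either $o$ in Theorem 1 is replaced by $O$.*

*Proof.* (a) Put $s=1+B/2$. Then $\Sigma_1=I$ and $\ell_1=1+s(q-1)\le3q/2$, so $\epsilon_N=0$. The vector $\mathbb E[A_1U\mid\mathcal H_1]$ is a multiple of $B$, and $\mathbb Ex_1B=0$. Hence $\Pi U=0$. The law of $U$ does not depend on $N$.

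Write $\omega_d=I(d)W$, and let $\bar Y_t$ be the cluster mean at occasion $t$. Up to an invertible linear map, the coordinates of $U$ are $\bar Y_0$, the two variables $\mathbf 1\{A_1=\pm1\}\bar Y_1$, and the four variables $\omega_d\bar Y_2$. These are centered and linearly independent, so $Q$ is positive definite. The remaining assumptions are immediate.

Under working independence, the fitted final mean for $d=(a_1,a_2)$ is
$$\mathbb P_N(\Gamma f_d)/\mathbb P_N(\Gamma\omega_d),\qquad f_d=\omega_d\bar Y_2.$$
By Proposition 1, the denominator tends to one in probability. Also $\Pi f_d=0$ and $\mathbb E[f_d\mid\mathcal H_1]=a_1B$. Writing $H=H_1$, we obtain from (A.13) and (A.6) that
$$\mathbb P_N(\Gamma f_d)=\mathbb P_Nf_d+\frac{a_1}N\sum_iB_i\Big(\sum_lH_{il}^2h_l-h_i^2\Big)+o_p\big(N^{-1/2}+q^2/N^2\big).\tag{A.17}$$

Since $\mathbb Es^2=5/4$, the bounds (A.3) give, in operator norm,
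$$\mathbb P_Nx_1x_1^\top=I+o_p(1),\qquad \mathbb P_N(s\,x_1x_1^\top)=\operatorname{diag}(1,\tfrac54I_{q-1})+o_p(1).$$
For the second statement, apply (A.3) after standardizing by the mean. It follows that, uniformly in $i$, $h_i=(q/N)\{s_i+o_p(1)\}$ and
$$\sum_lH_{il}^2s_l=x_{i1}^\top(\Phi_1^\top\Phi_1)^{-1}\Big(\sum_ls_lx_{l1}x_{l1}^\top\Big)(\Phi_1^\top\Phi_1)^{-1}x_{i1}=\frac qN\Big\{\frac54s_i+o_p(1)\Big\}.$$
The middle term of (A.17) is therefore
$$a_1\frac{q^2}{N^2}\Big\{\mathbb E\big[Bs(\tfrac54-s)\big]+o_p(1)\Big\}=-a_1\frac{q^2}{N^2}\Big\{\frac38+o_p(1)\Big\}.$$
The variables $f_{(1,1)}$ and $f_{(-1,-1)}$ are centered and have disjoint supports. Each has variance $3(1+1/n)$, because $\mathbb E\omega_d^2=3$. Subtracting the two fitted means and applying the central limit theorem proves (a).

(b) Here $U=A_1Y$, $M=1$ and $\Pi U=0$, so the assumptions hold. Except on an event of probability at most $K2^{1-N}$, both options occur at every stage. In that case
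$$r_{ik}=(1+A_{ik}\bar A_k)^{-1},\qquad \bar A_k=\mathbb P_NA_k.$$
Define $r_{ik}$ by this formula everywhere. It is at most $N/2$, and $\Pr(|\bar A_k|>1/2)\le2e^{-N/8}$. We also have
$$\mathbb EA_{1k}\bar A_k=\mathbb E\bar A_k^2=\frac1N,\qquad \mathbb EA_{1k}A_{2k}\bar A_k^2=\frac2{N^2},\qquad \mathbb E|\bar A_k|^3=O(N^{-3/2}).$$
For integers $0\le a,b\le4$, Taylor's formula therefore gives
$$\mathbb E\,r_{1k}^ar_{2k}^b=1+\frac{a(a-1)+b(b-1)}{2N}+O(N^{-3/2}).$$
The stages are independent, so
$$\mathbb E\,\Gamma_1^a\Gamma_2^b\to\exp\big[\gamma\{a(a-1)+b(b-1)\}/2\big].$$
By exchangeability and Chebyshev's inequality, $\mathbb P_N\Gamma\to1$ and $\mathbb P_N\Gamma^2\to e^\gamma$ in probability. Given the assignments, $\sqrt N\hat\theta=\sqrt N\,\mathbb P_N(\Gamma A_1Y)/\mathbb P_N\Gamma$ is centered normal with variance $\mathbb P_N\Gamma^2/(\mathbb P_N\Gamma)^2$. This proves (8). ∎
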